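# On the Optimum Asymptotic Multiuser Efficiency of Asynchronous CDMA with Time-Limited Chip Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedaghat, Müller and Marvasti showed that synchronous randomly spread CDMA with spreading gain $N$ keeps unit optimum asymptotic multiuser efficiency with on the order of $N\ln N$ binary users. We find the largest such number of users, up to a constant factor, for asynchronous CDMA. The model is real baseband with equal powers, known delays and white Gaussian noise. The chip pulse is time-limited, starts like $t^m$, and has an $m$th derivative of bounded variation. For i.i.d. subgaussian chips, independent uniform delays, and a number of users $K$ at most polynomial in $N$, the efficiency is almost surely of order $\min\{1,(N/K)^{2m+1}N\ln N\}$. It converges to 1 if $K\le cN(N\ln N)^{1/(2m+1)}$, which means $cN^2\ln N$ users for rectangular chips. No choice of delays and bounded-energy spreading sequences improves this order. For loads $K/N$ between $\ln N$ and this limit, the minimum bit-error rate is within a factor $1+o(1)$ of the single-user value once the signal-to-noise ratio (SNR) exceeds a constant times $(K/N)^{2m+1}$, and an SNR of this order is necessary. Finally, a polynomial-time multistage detector has efficiency converging to 1 if $K=o\big(N(N/\ln N)^{1/(2m+1)}\big)$.

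## I. Introduction

The optimum asymptotic multiuser efficiency measures how much of the single-user error exponent survives multiple-access interference at high SNR. Verdú introduced it for asynchronous CDMA [1], [2]. Its large-system behavior has been studied for synchronous CDMA. Tse and Verdú [3] proved that under random spreading it converges to 1 at every fixed load $\beta=K/N$. Sedaghat, Müller and Marvasti [4] asked how large the load can be. They obtained the same limit when $K/(N\log_3K)$ stays below $3/8$ for binary chips and below $1/2$ for Gaussian chips. They also noted that, for binary chips, the coin weighing bound [5], [6] rules out a load of larger than logarithmic order.

For asynchronous random CDMA, the large-system theory concerns linear receivers and spectral efficiency at fixed load [7]–[9]. In particular, Cottatellucci, Müller and Debbah [8], [9] showed that asynchronism lets the receiver use the excess bandwidth of the chip pulse. We know of no counterpart of [3] or [4] in this setting. One obstacle is that an error event can last arbitrarily long while the same $NK$ random chips are reused, so a union bound over all error vectors is not available.

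In this paper we answer the question of [4], up to constants, for the asynchronous channel with time-limited pulses. The maximum load is polynomial in $N$, with an exponent set by the smoothness of the pulse. With rectangular chips, random delays multiply the number of users that can be served at unit efficiency by a factor of order $N$. Random signatures with random delays are within a constant factor of every design. This maximum load is a multiuser analogue of Mazo's limit for faster-than-Nyquist signaling [10].

We also study what the receiver needs in order to obtain this performance. The SNR at which single-user behavior sets in grows only polynomially with the load. Moreover, at the price of logarithmic factors in the number of users, the optimum detector can be replaced by a classical polynomial-time receiver: the decorrelator [11] followed by multistage interference cancellation [12].

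As in [3] and [4], we treat error vectors of small and large weight separately. Two further steps are needed. The first reduces every error event to a local configuration at a peak of its activity. The second classifies these configurations by how the delays of the erroneous users cluster at all scales. The converse is a continuous-time version of the counting argument of Erdős and Rényi [5].

Section II gives the model and the matching bounds for the optimum detector. Section III treats the polynomial-time detector, and Section IV concludes.

## II. Optimum Asymptotic Multiuser Efficiency

Time is measured in chips. Throughout, the chip pulse satisfies the following condition.

**(P)** The pulse $p$ is real, has unit energy, and vanishes outside $[0,L]$ for an integer $L\ge1$. For some integer $m\ge0$, its $m$th distributional derivative on $\mathbb R$ is a function of bounded variation, and $p(t)/t^m\to\kappa\ne0$ as $t\downarrow0$.

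We write $\nu=2m+1$. On $[0,1]$, the rectangular pulse has $m=0$, the half-sine pulse $\sqrt2\sin\pi t$ has $m=1$, and the pulse $\sqrt{8/3}\sin^2\pi t$ has $m=2$.

User $k$ has a spreading sequence $\mathbf h_k=(h_{0,k},\dots,h_{N-1,k})$, repeated in every symbol. Its delay is $\tau_k=d_k+u_k$, with $d_k\in\{0,\dots,N-1\}$ and *offset* $u_k\in[0,1)$. For a finitely supported real array $\mathbf x=(x_{k,i})$, $i\in\mathbb Z$, let

$$
s_k(t)=\sum_{n=0}^{N-1}h_{n,k}\,p(t-n),\qquad s_{k,i}(t)=s_k(t-iN-\tau_k),\qquad f_{\mathbf x}=\sum_{k,i}x_{k,i}s_{k,i}.
$$

Symbol $(k,i)$ *starts* at $T=iN+\tau_k$, and its *span* is $[T,T+N-1+L]$. A symbol *meets* an interval if its span does. By the Cauchy–Schwarz inequality, $\|s_k\|^2\le L\|\mathbf h_k\|^2$.

Each user sends a frame of $M$ independent equiprobable bits $b_{k,i}\in\{\pm1\}$, $0\le i<M$. The receiver knows the sequences and delays, and observes

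$$
y(t)=f_{\mathbf b}(t)+\sigma\xi(t),
$$

where $\xi$ is standard white Gaussian noise. The SNR is $\sigma^{-2}$. Let $P_{k,i}(\sigma)$ be the minimum error probability for $b_{k,i}$. By [1], [2], the optimum asymptotic efficiency of this bit is

$$
\eta_{k,i}=2\lim_{\sigma\to0}\sigma^2\ln\frac1{P_{k,i}(\sigma)}
=\min\big\{\|f_{\mathbf x}\|^2:\ \mathbf x\in\{0,\pm1\}^{K\times M},\ x_{k,i}\ne0\big\}. \tag{1}
$$

We call $\mathbf x$ an error vector, extend it by zeros outside the frame, and call a symbol *erroneous* if its entry is nonzero. Let $\eta$ be the infimum of (1) over all symbols and all frame lengths.

The random model is the following.

**(R)** The chips are $h_{n,k}=g_{n,k}/\sqrt N$, where the $g_{n,k}$ are i.i.d. with a fixed subgaussian law of mean zero and variance one. The delays are independent of the chips, and the offsets are i.i.d. uniform on $[0,1)$.

This includes binary antipodal and Gaussian spreading with independent delays uniform on $[0,N)$.

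We assume $K\le N^a$ for a fixed $a$, take $N$ sufficiently large, and put $\bar\beta=\max\{\beta,\ln N\}$. The letters $c,C$ denote positive constants depending only on $p$, $a$ and the chip law. Those without subscripts may change from line to line.

We use two published inequalities. Let $\mathbf g$ be the vector of all $g_{n,k}$. The Hanson–Wright inequality [13] states that, for every real square matrix $\Gamma$ and $t>0$,

$$
\mathrm P\big(|\mathbf g^T\Gamma\mathbf g-\operatorname{tr}\Gamma|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|\Gamma\|_F^2},\frac t{\|\Gamma\|}\Big\}\Big). \tag{2}
$$

If $\Gamma$ is positive semidefinite, then $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma$. For $0<\delta<1$ this gives

$$
\mathrm P\big(|\mathbf g^T\Gamma\mathbf g-\operatorname{tr}\Gamma|>\delta\operatorname{tr}\Gamma\big)\le2\exp\big(-c\delta^2\operatorname{tr}\Gamma/\|\Gamma\|\big). \tag{3}
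$$

In particular, $\|s_k\|^2$ and $\|\mathbf h_k\|^2$ converge to 1 almost surely, uniformly in $k$, and all of them are at most $9/8$ with probability at least $1-e^{-cN}$.

Next, let $\mathcal L(X,d)=\sup_z\mathrm P(z\le X\le z+d)$. The Kolmogorov–Rogozin inequality [14] states that, for independent $X_1,\dots,X_w$ and $d>0$,

$$
\mathcal L\Big(\sum_lX_l,\,d\Big)\le C\Big(\sum_l\big(1-\mathcal L(X_l,d)\big)\Big)^{-1/2}. \tag{4}
$$

### A. The optimum asymptotic multiuser efficiency for random spreading and random delays

In this part we assume (R). We divide the users by their offsets and the symbols by their starting times, and then present four lemmas used in the main theorems.

*Cells.* Fix a power of two $\ell_*\le1/4$ such that $p(t)/\kappa\ge t^m/2$ on $(0,2\ell_*]$. Let $\Delta$ be the power of two in $\big(1/(4\bar\beta),1/(2\bar\beta)\big]$, and define $J$ by $2^J\Delta=\ell_*$. Then $J\to\infty$ and $J=O(\ln N)$. For $0\le j\le J$, the *cells of level $j$* are the dyadic subintervals of $[0,1)$ of length $2^j\Delta$.

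A cell of level 0 contains at most $N/2$ offsets on average. By the Chernoff bound, with probability at least $1-e^{-cN}$,

$$
\text{for every } j,\text{ each cell of level } j \text{ contains at most } 2^jN \text{ offsets.} \tag{5}
$$

We condition on delays satisfying (5).

*Groups.* For $r\in\mathbb Z$, *group $r$* consists of the symbols that start in $[rN/2,(r+1)N/2)$. It contains at most one symbol of each user. Its window is

$$
W_r=\big[(r+1)N/2+L,\ (r+2)N/2-1\big].
$$

Only symbols of groups $r-1$, $r$ and $r+1$ meet $W_r$. A symbol of user $k$ in group $r$ has a pulse starting at every point of $(u_k+\mathbb Z)\cap W_r$.

*Patterns.* A *pattern* $\mathbf z$ assigns values in $\{0,\pm1\}$ to the symbols of one group. Its weight $w(\mathbf z)$ is the number of nonzero values. A cell of level $j$ is *crowded* if it contains the offsets of at least

$$
w_j=N/(j+1)^3
$$

erroneous symbols of $\mathbf z$. The parent of a crowded cell is crowded. Let $B(\mathbf z)$ be the maximum, over $j$, of the number of crowded cells of level $j$. The pattern is *light* if $B(\mathbf z)=0$ and *heavy* otherwise.

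**Lemma 1.** *A group has at most $e^{CN/J^2}$ light patterns. For every integer $B\ge1$, it has at most $e^{CNB}$ patterns with $B(\mathbf z)\le B$.*

The proof is in Appendix A.

**Lemma 2.** *Fix an error vector $\mathbf x$ and an interval $W$ of length at most $5N$. Suppose that at most $v$ erroneous symbols meet $W$, and that $W$ contains at least $\mu N$ whole pulses of erroneous symbols. Then, for $0<\delta<1$,*

$$
\mathrm P\Big(\int_Wf_{\mathbf x}^2<(1-\delta)\mu\Big)\le2e^{-c\delta^2N\mu/v}.
$$

*Proof.* Write the integral as $\mathbf g^T\Gamma\mathbf g$ with $\Gamma$ positive semidefinite. Distinct chips are uncorrelated, and distinct pulses carrying the same chip have disjoint supports. Hence $\operatorname{tr}\Gamma\ge\mu$.

At most seven symbols of any user meet $W$. The triangle and Cauchy–Schwarz inequalities therefore give $\|f_{\mathbf x}1_W\|^2\le(7Lv/N)\|\mathbf g\|^2$. Thus $\|\Gamma\|\le7Lv/N$, and (3) applies. ∎

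**Lemma 3.** *Fix an error vector $\mathbf x$ whose pattern on group $r$ has at least $B\ge1$ crowded cells of level $j$. There is a constant $C_0$ with the following property. If $\lambda>0$, $\ell=2^j\Delta$ and*

$$
\rho:=\frac{C_0}{\sqrt{w_j}}\Big(1+\sqrt{\frac N{\lambda\ell^\nu}}\Big)\le1,
$$

*then $\mathrm E\exp\big(-\lambda\int_{W_r}f_{\mathbf x}^2\big)\le\rho^{NB/5}$.*

*Proof.* Number the cells of level $j$ from left to right. Keep at least $B/2$ crowded cells whose numbers have the same parity. For each kept cell $[u,u+\ell)$ and each integer $n$ with $[n,n+2]\subset W_r$, form the interval

$$
I=[n+u,\ n+u+2\ell).
$$

The left endpoints are distinct points of one coset of $2\ell\mathbb Z$, so the intervals are disjoint. There are at least $2N/5$ values of $n$, hence at least $NB/5$ intervals. With $Y_I=(2\ell)^{-1/2}\int_If_{\mathbf x}$, we have

$$
\int_{W_r}f_{\mathbf x}^2\ge\sum_IY_I^2 .
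$$

At least $w_j$ pulses of erroneous symbols start in the left half of $I$. Call their chips *fresh* for $I$. Since $W_r$ is shorter than $N/2$, each chip is carried by at most one pulse that meets $W_r$. A chip that is fresh for $I$ therefore does not occur in $Y_{I'}$ for any earlier interval $I'$.

The coefficient of a fresh variable $g_{n',k}$ in $Y_I$ has absolute value $(2\ell N)^{-1/2}\big|\int_0^\theta p\big|$ for some $\theta\in(\ell,2\ell]$. By the choice of $\ell_*$, this is at least $c\sqrt{\ell^\nu/N}$.

The chip law is nondegenerate, so $\mathcal L(g_{0,1},d_0)<1$ for some $d_0>0$. Condition on all chips except those fresh for $I$. By (4), there is $d=c\sqrt{\ell^\nu/N}$ such that $Y_I$ lies in any given interval of length $d$ with conditional probability at most $C/\sqrt{w_j}$. The conditional expectation of $e^{-\lambda Y_I^2}$ is thus at most

$$
\frac{2C}{\sqrt{w_j}}\sum_{l\ge0}e^{-\lambda l^2d^2}\le\frac{2C}{\sqrt{w_j}}\Big(1+\frac1{d\sqrt\lambda}\Big)\le\rho
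$$

for a suitable $C_0$. Apply this bound to the last factor of $\prod_Ie^{-\lambda Y_I^2}$, then to the preceding factor, and so on. ∎

We now define three kinds of local *configurations*. Each has a window $W$ and determines $f_{\mathbf x}$ on $W$. Its *energy* is $\mathcal E=\int_Wf_{\mathbf x}^2$.

- A *sparse configuration* at a symbol $\alpha$ starting at $T$ has window $[T-2N,T+3N]$. It assigns values to the symbols meeting this window, with at most 56 erroneous. These must include $\alpha$ and another symbol that meets the span of $\alpha$.
- A *light peak* of weight $w\ge5$ at $r$ has window $W_r$. It consists of light patterns $\mathbf z_{r-1},\mathbf z_r,\mathbf z_{r+1}$ on the corresponding groups, with $w(\mathbf z_r)=w$ and $w(\mathbf z_{r\pm1})\le2w$.
- A *heavy peak* of height $B\ge1$ at $r$ has window $W_r$. It consists of patterns on the same three groups, with $B(\mathbf z_r)=B$ and $B(\mathbf z_{r\pm1})\le2B$.

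At a given location, the numbers of sparse configurations, light peaks of weight $w$, and heavy peaks of height $B$ are at most

$$
(14K+1)^{56},\qquad(2K+1)^{5w},\qquad e^{C_1NB}, \tag{6}
$$

respectively. The last bound, with a constant $C_1\ge1$, follows from Lemma 1.

**Lemma 4.** *There are constants $c_1,c_2$ such that the following hold simultaneously with probability at least $1-e^{-cN}$. Sparse configurations have $\mathcal E\ge3/2$. Light peaks have $\mathcal E\ge w/3$. Heavy peaks have $\mathcal E\ge c_2NB/\bar\beta^\nu$. Every configuration has*

$$
\mathcal E\ge\gamma:=\frac32\min\Big\{1,\frac{c_1N\ln N}{\beta^\nu}\Big\}. \tag{7}
$$

*Proof.* A time shift by $N$ preserves energies. It therefore suffices to consider sparse configurations at the symbols $(k,0)$, and peaks at $r=0,1$.

The window of a sparse configuration contains two whole erroneous symbols. Lemma 2 with $\mu=2$, $v=56$ and $\delta=1/4$ gives $\mathrm P(\mathcal E<3/2)\le2e^{-cN}$. There are only polynomially many such configurations.

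For a light peak, apply Lemma 2 with $v=5w$, $\mu=w\big(\tfrac12-\tfrac{2L+2}N\big)$ and $\delta=1/4$. It gives $\mathrm P(\mathcal E<w/3)\le2e^{-cN}$. By Lemma 1 and $J\to\infty$, there are $e^{o(N)}$ light peaks.

For a heavy peak of height $B$, apply Lemma 3 at a level $j$ with $B$ crowded cells, taking $\lambda=A\Delta^{-\nu}$. Since $(j+1)^3\le8\cdot2^j$,

$$
\rho\le C_0\Big(\sqrt{(J+1)^3/N}+\sqrt{8/A}\Big)\le e^{-5(C_1+2)}
$$

if $A$ is a large enough constant. Markov's inequality gives

$$
\mathrm P(\mathcal E\le NB/\lambda)\le e^{NB}\rho^{NB/5}\le e^{-(C_1+1)NB}.
$$

By (6), the total probability over all heavy peaks is at most $2\sum_{B\ge1}e^{-NB}$. This proves the third bound with $c_2=4^{-\nu}/A$.

Heavy peaks of small height need a second estimate. Every heavy pattern has a crowded cell of level $J$. Apply Lemma 3 to this one cell with $\lambda=N$. Now $\ell=\ell_*$ is constant, so $\rho\le N^{-1/3}$ and

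$$
\mathrm P(\mathcal E<3/2)\le e^{3N/2}N^{-N/15}.
$$

Let $c_3=1/(30C_1)$. By (6), at each $r$ there are at most $2N^{N/30}$ heavy peaks of height $B\le c_3\ln N$. With probability at least $1-e^{-N}$, all of them have $\mathcal E\ge3/2$.

The remaining heavy peaks have $\mathcal E\ge c_2c_3N\ln N/\bar\beta^\nu$. This exceeds $3/2$ if $\beta<\ln N$, and otherwise $\bar\beta=\beta$. Hence (7) holds with $c_1=2c_2c_3/3$. ∎

The next theorem transfers these local bounds to error events of any length.

**Theorem 1.** *Assume (P), (R) and $K\le N^a$, and let $\gamma$ be as in (7). With probability at least $1-e^{-cN}$, for every frame length and every symbol,*

$$
\min\{\|s_k\|^2,\gamma\}\le\eta_{k,i}\le\|s_k\|^2 .
$$

*In particular, $\eta\to1$ almost surely as $N\to\infty$ if $\beta^{2m+1}\le c_1N\ln N$.*

*Proof.* The upper bound comes from an error vector of weight one. For the lower bound, fix a symbol $\alpha=(k,i)$, starting at $T$. To each error vector $\mathbf x$ with $x_\alpha\ne0$ we assign a window $W(\mathbf x)$.

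*Case 1: no other erroneous symbol meets the span of $\alpha$.* Let $W(\mathbf x)$ be this span. Then $f_{\mathbf x}1_{W(\mathbf x)}=x_\alpha s_\alpha$, with energy $\|s_k\|^2$.

*Case 2: Case 1 fails, and at most 56 erroneous symbols meet $[T-2N,T+3N]$.* Let $W(\mathbf x)$ be this interval. It carries a sparse configuration.

*Case 3: neither case applies.* The symbols meeting $[T-2N,T+3N]$ lie in at most 14 groups, so one of these groups has weight at least 5. Start at that group and move by the following rules, always taking the leftmost choice.

- From a light group, move to a heavy neighbor if there is one. Otherwise move to a neighbor of more than twice the weight, if there is one.
- From a heavy group, move to a neighbor with more than twice the value of $B$, if there is one.

Weights are at most $K$, and values of $B$ are at most $1/\Delta$. The walk therefore stops after at most $C\ln N$ steps, at a group $r$ that carries a light or heavy peak. Let $W(\mathbf x)=W_r$.

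In Cases 2 and 3, Lemma 4 gives $\|f_{\mathbf x}\|^2\ge\gamma$. This proves the lower bound. If $\beta^\nu\le c_1N\ln N$, then $\gamma=3/2$, and the last assertion follows from the Borel–Cantelli lemma and the uniform convergence of $\|s_k\|^2$. ∎

For binary chips and $L=1$ we have $\|s_k\|=1$. In that case the same load condition gives $\eta=1$ exactly, with probability at least $1-e^{-cN}$.

The windows also control the error probability at finite SNR. The proof combines pairwise tests into an estimator, a device familiar from the work of Birgé [15]. Below, $Q$ is the standard Gaussian tail function.

**Theorem 2.** *Assume (P), (R) and $K\le N^a$. There is a constant $C_2$ such that, with $\Lambda=C_2\bar\beta^\nu$, the following holds with probability at least $1-e^{-cN}$. For every frame length, every symbol and every $\sigma^{-2}\ge\Lambda$,*

$$
Q\Big(\frac{\|s_k\|}\sigma\Big)\le P_{k,i}(\sigma)\le Q\Big(\frac{\|s_k\|}\sigma\Big)+\exp\Big(-\frac\gamma2\big(\sigma^{-2}-\Lambda\big)\Big). \tag{8}
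$$

*If also $\beta^\nu\le c_1N\ln N$, then $P_{k,i}(\sigma)=(1+o(1))\,Q(\|s_k\|/\sigma)$ as $N\to\infty$, uniformly over frames, symbols and $\sigma^{-2}\ge6\Lambda$.*

*Proof.* The lower bound follows by revealing all other bits to the receiver.

For the upper bound, fix $\alpha=(k,i)$. For data vectors $\mathbf b,\mathbf b'$ that differ at $\alpha$, put $\mathbf x=(\mathbf b-\mathbf b')/2$. Say that $\mathbf b$ *beats* $\mathbf b'$ if

$$
\int_{W(\mathbf x)}\Big(y-\frac{f_{\mathbf b}+f_{\mathbf b'}}2\Big)f_{\mathbf x}>0 .
$$

Since $W(\mathbf x)=W(-\mathbf x)$, two vectors cannot beat each other. The detector looks for a vector that beats every vector with the opposite bit at $\alpha$, and outputs its bit at $\alpha$. All such vectors agree at $\alpha$. If none exists, the detector guesses.

An error requires that the transmitted vector $\mathbf b$ fail to beat some $\mathbf b'$. With $\phi=f_{\mathbf x}1_{W(\mathbf x)}$, this is the event $\sigma\langle\xi,\phi\rangle\le-\|\phi\|^2$. It depends only on $\phi$, so the union bound runs over distinct functions $\phi$.

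Case 1 yields the single function $b_\alpha s_\alpha$ and contributes $Q(\|s_k\|/\sigma)$. Let $\mathcal F$ be the set of functions from Cases 2 and 3. They contribute at most $\sum_{\phi\in\mathcal F}e^{-\|\phi\|^2/(2\sigma^2)}$. Peaks lie within $C\ln N$ groups of $\alpha$, so (6) and Lemma 4 give

$$
\sum_{\phi\in\mathcal F}e^{-\Lambda\|\phi\|^2/2}\le(14K+1)^{56}e^{-3\Lambda/4}
+C\ln N\Big(\sum_{w\ge5}(2K+1)^{5w}e^{-\Lambda w/6}+\sum_{B\ge1}e^{(C_1-c_2C_2/2)NB}\Big).
$$

Since $\Lambda\ge C_2\ln N$, the right side is at most 1 when $C_2$ is large. Every $\phi\in\mathcal F$ has $\|\phi\|^2\ge\gamma$, and (8) follows.

If $\gamma=3/2$ and $\sigma^{-2}\ge6\Lambda$, the last term of (8) is at most $e^{-5/(8\sigma^2)}$. On the other hand, $\|s_k\|^2\le9/8$ gives $Q(\|s_k\|/\sigma)\ge c\sigma e^{-9/(16\sigma^2)}$. The ratio tends to zero uniformly, because $\Lambda\to\infty$. ∎

### B. The optimum asymptotic multiuser efficiency for arbitrary spreading and arbitrary delays

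In this part the sequences and delays are deterministic, subject only to $\|\mathbf h_k\|^2\le2$. The converse rests on a capacity bound for users with nearby offsets.

**Lemma 5.** *Suppose that $K'$ users have their offsets in a half-open interval of length $\ell\le1$. Let $\mathbf R$ be the Gram matrix of their $K'M$ waveforms $s_{k,i}$. For every $\lambda>0$,*

$$
\ln\det(\mathbf I+\lambda\mathbf R)\le CMN\Big[\ln\Big(1+\frac{\lambda K'}N\Big)+\Big(\frac{\lambda K'\ell^\nu}N\Big)^{1/(\nu+1)}\Big].
$$

The proof is in Appendix B.

**Theorem 3.** *Assume (P), $K\le N^a$ and $\|\mathbf h_k\|^2\le2$ for all $k$. For every choice of sequences and delays,*

$$
\eta\le\frac{CN\ln N}{\beta^{2m+1}}, \tag{9}
$$

*and an error vector with at most this energy exists already for $M=1$. Moreover, for every $M$ and $\sigma$, the average $\bar P$ of the $KM$ minimum bit-error probabilities satisfies*

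$$
\bar P\ge\frac12-C\big(\sigma^2\beta^{2m+1}\big)^{-1/(4m+4)}. \tag{10}
$$

*Proof.* Take $M=1$ and any $K'\ge10$ users. Let $\mathbf R$ be their Gram matrix and $\eta'$ their minimum error energy, so that $\eta\le\eta'$. We claim that

$$
\ln\det(\mathbf I+\lambda\mathbf R)\le K'\quad\Longrightarrow\quad\eta'<2K'/\lambda. \tag{11}
$$

Let only these users transmit, with $\sigma^2=1/\lambda$. The mutual information is at most $\frac12\ln\det(\mathbf I+\lambda\mathbf R)\le K'/2$ nats. If $\lambda\eta'\ge2K'$, the maximum-likelihood block error probability is at most $2^{K'}e^{-K'}$. By Fano's inequality the mutual information is then at least

$$
\big(1-(2/e)^{K'}\big)K'\ln2-\ln2>K'/2 .
$$

This contradiction proves (11).

Set $K'=\lceil AN\ln N\rceil$ and $\lambda=\varepsilon\beta^\nu$, with constants $A$ and $\varepsilon\le1$ to be chosen. If $K<2K'$, then $\beta=O(\ln N)$, and (9) follows from $\|s_1\|^2\le2L$.

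Otherwise, divide $[0,1)$ into $\lfloor K/K'\rfloor$ equal intervals. One of them contains at least $K'$ offsets, and its length is $\ell\le2K'/K$. For $K'$ users in this interval, Lemma 5 gives

$$
\ln\det(\mathbf I+\lambda\mathbf R)\le CN\ln(1+\beta^{\nu+1})+C\varepsilon^{1/(\nu+1)}K',
$$

with $C$ independent of $A$ and $\varepsilon$. Since $\beta\le N^a$, this is at most $K'$ for large $A$ and small $\varepsilon$. Now (11) gives (9).

For (10), apply Lemma 5 to all users with $\ell=1$ and $\lambda=\sigma^{-2}$. Using $\ln(1+t)\le(\nu+1)t^{1/(\nu+1)}$, we obtain

$$
I(\mathbf b;y)\le CKM\,(\sigma^2\beta^\nu)^{-1/(\nu+1)}.
$$

The bits are independent, so Fano's and Pinsker's inequalities and convexity give

$$
I(\mathbf b;y)\ge\sum_{k,i}I(b_{k,i};y)\ge2KM\big(\tfrac12-\bar P\big)^2 .
$$

Comparing the two bounds proves (10). ∎

Under (R), Theorems 1 and 3 together show that, almost surely for all large $N$,

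$$
c\min\Big\{1,\frac{N\ln N}{\beta^{2m+1}}\Big\}\le\eta\le C\min\Big\{1,\frac{N\ln N}{\beta^{2m+1}}\Big\}.
$$

For $\beta\ge\ln N$, the bound (10) shows that the SNR required in Theorem 2 has the smallest possible order. Table I lists three cases.

**Table I.** Orders of the maximum number of users with $\eta\to1$, and of the SNR needed at loads between $\ln N$ and the limit of Theorem 1.

| Pulse on $[0,1]$ | $m$ | Users | SNR |
|---|---|---|---|
| rectangular | 0 | $N^2\ln N$ | $\beta$ |
| $\sqrt2\sin\pi t$ | 1 | $N^{4/3}(\ln N)^{1/3}$ | $\beta^3$ |
| $\sqrt{8/3}\sin^2\pi t$ | 2 | $N^{6/5}(\ln N)^{1/5}$ | $\beta^5$ |

The loss in (9) is not confined to a few users. For fixed $i$, apply Theorem 3 to the set of users with $\eta_{k,i}\ge\epsilon$. It shows that this set has at most $N(CN\ln N/\epsilon)^{1/\nu}$ members.

The gain over [4] is due to the fractional parts of the delays. If all offsets are equal, the Gram matrix for $M=1$ has rank at most $2N$, so $\ln\det(\mathbf I+\lambda\mathbf R)\le2N\ln(1+\lambda LK/N)$. By (11), an efficiency bounded away from zero then forces $K=O(N\ln N)$.

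## III. Detection in Polynomial Time

We return to the random model (R). Let $\mathbf R$ be the Gram matrix of all $KM$ waveforms, $\mathbf R^\circ$ its off-diagonal part, and $\mathbf r=(\langle y,s_{k,i}\rangle)$ the vector of matched-filter outputs. The multistage detector with a decorrelating first stage [11], [12] computes

$$
\hat{\mathbf b}^{(0)}=\operatorname{sgn}(\mathbf R^{-1}\mathbf r),\qquad
\hat{\mathbf b}^{(t+1)}=\operatorname{sgn}\big(\mathbf r-\mathbf R^\circ\hat{\mathbf b}^{(t)}\big). \tag{12}
$$

We stop at $t=\lceil\log_2N\rceil$. The detector thus solves one linear system and forms $\lceil\log_2N\rceil$ matrix-vector products. Its efficiency for a bit is the lower limit of the exponent in (1), computed with its own error probability.

Two lemmas are needed. Write $f^q_{\mathbf x}$ for the signal $f_{\mathbf x}$ with the pulse $p$ replaced by $q$.

**Lemma 6.** *Fix the delays, $0<\delta<1$, and a family $\mathcal S$ of sets of at most $s$ users each. With probability at least $1-C|\mathcal S|^2\,81^se^{-c\delta^2N}$, the following holds. Let $q$ be any bounded measurable function vanishing outside $[0,L]$, and let $\mathbf x$ be any finitely supported real array. Suppose that, for each $t$, the users $k$ with $x_{k,i}\,q(t-u_k)\ne0$ for some $i$ lie in one member of $\mathcal S$. Then, for all $|\theta|\le L$,*

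$$
\big|\langle f^q_{\mathbf x},f^q_{\mathbf x}(\cdot-\theta)\rangle-\|\mathbf x\|^2\langle q,q(\cdot-\theta)\rangle\big|\le\delta\|\mathbf x\|^2\|q\|^2 .
$$

The proof, in Appendix C, uses the standard net argument for restricted isometries [16].

**Lemma 7.** *There is a constant $c_4$ such that, with probability at least $1-e^{-cN}$, the smallest eigenvalue of $\mathbf R$ is at least $c_4\bar\beta^{-\nu}$ for every $M$.*

*Proof.* By (P), $\chi=p^{(m+1)}$ is a finite signed measure on $[0,L]$. Denote its total variation by $V$. Fix $\delta<1$ with $\delta V^2\le\kappa^2/(8\nu)$, and put $\omega=\varepsilon/((m+1)\bar\beta)$ for a small constant $\varepsilon$.

Let $D$ be the $(m+1)$th power of the operator $f\mapsto f-f(\cdot-\omega)$. Let $\psi$ be the $(m+1)$-fold convolution of $1_{[0,\omega]}$. Then $Dp=\chi*\psi$, the function $\psi$ is supported in $[0,\varepsilon/\bar\beta]$, and $\|\psi\|^2\le\omega^\nu$. Also $Dp=p$ on $(0,\omega)$, so $\|Dp\|^2\ge\kappa^2\omega^\nu/(4\nu)$.

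By the Chernoff bound, with probability at least $1-e^{-cN}$ every interval of length $\varepsilon/\bar\beta$ contains at most $4\varepsilon N$ offsets. Let $\mathcal S$ be the family of user sets cut out by such intervals. It has at most $K^2+1$ members. For small $\varepsilon$, Lemma 6 therefore applies to $q=\psi$ and every $\mathbf x$, with probability at least $1-e^{-cN}$.

Since $Df_{\mathbf x}=\chi*f^\psi_{\mathbf x}$, we obtain

$$
\|Df_{\mathbf x}\|^2=\iint\big\langle f^\psi_{\mathbf x}(\cdot-\theta),f^\psi_{\mathbf x}(\cdot-\theta')\big\rangle\,d\chi(\theta)\,d\chi(\theta')
\ge\|\mathbf x\|^2\big(\|Dp\|^2-\delta V^2\omega^\nu\big)\ge\frac{\kappa^2\omega^\nu}{8\nu}\|\mathbf x\|^2 .
$$

The lemma follows from $\|Df_{\mathbf x}\|\le2^{m+1}\|f_{\mathbf x}\|$. ∎

In the language of [4], Lemma 7 says that the asynchronous system is detecting at every polynomial load. This includes loads at which its efficiency tends to zero.

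**Theorem 4.** *Assume (P), (R) and $K\le N^a$. With probability at least $1-2N^{-2}$, for every frame length and every bit, the detector (12) has asymptotic efficiency at least*

$$
1-C\sqrt{\bar\beta^{\,2m+1}\ln N/N}.
$$

*Hence its efficiency converges to 1 almost surely if $\beta^{2m+1}=o(N/\ln N)$. For rectangular chips this condition is $K=o(N^2/\ln N)$.*

*Proof.* The argument is a contraction of the kind used for iterative hard thresholding [17]. Put $s=\lceil\bar\beta^\nu/c_4\rceil$ and $\delta=A\sqrt{s\ln N/N}$, where $A\ge1$ is a large constant. We prove that the efficiency is at least $1-8\delta$. We may assume $\delta\le1/8$, and hence $s\le N$.

Apply Lemma 6 with accuracy $\delta/2$, $q=p$, $\theta=0$, and the family of all sets of at most $2s+1$ users. This family has at most $(K+1)^{2s+1}$ members, so the failure probability is at most $N^{-2}$ for large $A$. Outside that event, every principal submatrix of $\mathbf R-\mathbf I$ of order at most $2s+1$ has norm at most $\delta/2$. The corresponding submatrices of $\mathbf R^\circ$ have norm at most $\delta$. Assume also the conclusion of Lemma 7.

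Let $F$ be the map $\mathbf x\mapsto f_{\mathbf x}$ on $\mathbb R^{KM}$, and let $\zeta$ be the projection of $\sigma\xi$ on its range. Then $\mathbf r=\mathbf R\mathbf b+F^*\zeta$. We show that all final decisions are correct whenever $\|\zeta\|\le1-4\delta$.

Let $E_t$ be the number of wrong bits at stage $t$. Lemma 7 gives

$$
E_0\le\|\mathbf R^{-1}F^*\zeta\|^2\le\|\mathbf R^{-1}\|\,\|\zeta\|^2\le s .
$$

Suppose that $E_t\le s$, and let $S$ be any set of at most $s+1$ positions that are wrong at stage $t+1$. We have

$$
\mathbf r-\mathbf R^\circ\hat{\mathbf b}^{(t)}=\operatorname{diag}(\mathbf R)\,\mathbf b+\mathbf R^\circ\big(\mathbf b-\hat{\mathbf b}^{(t)}\big)+F^*\zeta .
$$

At every position in $S$, the sum of the last two terms has absolute value at least $1-\delta$. Taking norms over $S$ gives

$$
(1-\delta)\sqrt{|S|}\le2\delta\sqrt{E_t}+\sqrt{1+\delta}\,\|\zeta\|<2\delta\sqrt{E_t}+1-3\delta .
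$$

This excludes $|S|=s+1$. Hence $E_{t+1}\le s$, and we may take $S$ to be the set of all wrong positions. It follows that

$$
\sqrt{E_{t+1}}-1<\frac{2\delta}{1-\delta}\big(\sqrt{E_t}-1\big).
$$

The factor on the right is less than $1/2$. Thus $E_t\le1$ after at most $\lceil\log_2N\rceil-1$ stages, and $E_t\le1$ implies $E_{t+1}=0$.

The error probability is therefore at most $\mathrm P(\|\zeta\|>1-4\delta)$. The variable $\|\zeta\|^2/\sigma^2$ is chi-squared with $KM$ degrees of freedom. Letting $\sigma\to0$ shows that the efficiency is at least $(1-4\delta)^2\ge1-8\delta$. It is also at most $\|s_k\|^2$, so the Borel–Cantelli lemma gives the almost sure convergence. ∎

## IV. Conclusion

For equal-power asynchronous CDMA with a pulse satisfying (P), the largest load at which the optimum asymptotic multiuser efficiency converges to 1 has order $(N\ln N)^{1/(2m+1)}$. Random spreading with uniform delays attains this order, and no bounded-energy design exceeds it. At loads between $\ln N$ and this limit, the SNR needed for the single-user bit-error rate has order $\beta^{2m+1}$. A polynomial-time receiver reaches unit efficiency at loads within logarithmic factors of the limit.

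The constants in our upper and lower bounds do not match, and we do not know whether the logarithmic gap for polynomial-time detection can be closed. The results use the spectral tail of a time-limited pulse, so they do not apply to strictly band-limited pulses or to a receiver that filters this tail away.

## Appendix A: Proof of Lemma 1

By (5), the number of ways to assign values in a cell of level $j$ without making it crowded is at most

$$
\sum_{l\le w_j}\binom{2^jN}l2^l\le\big(2e\,2^j(j+1)^3\big)^{w_j}\le\exp\frac{4N}{(j+1)^2}. \tag{13}
$$

A light pattern has no crowded cell among the $1/\ell_*$ cells of level $J$. This proves the first claim.

Now let $B(\mathbf z)\le B$. Parents of crowded cells are crowded, so the crowded cells can be specified from level $J$ downward in at most $2^{1/\ell_*}4^{BJ}$ ways. Given this choice, $[0,1)$ is partitioned into:

- at most $B$ crowded cells of level 0, each with at most $3^N$ assignments;
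- at most $1/\ell_*$ uncrowded cells of level $J$;
- at each level $j<J$, at most $2B$ uncrowded children of crowded cells.

By (13), the logarithm of the number of patterns is at most

$$
\frac{\ln2}{\ell_*}+BJ\ln4+BN\ln3+\frac{4N}{\ell_*}+8BN\sum_{j\ge0}\frac1{(j+1)^2}\le CNB .\qquad∎
$$

## Appendix B: Proof of Lemma 5

The function $q=p^{(m)}$ has compact support and bounded variation. For $0\le\theta\le1$, therefore,

$$
\|q(\cdot-\theta)-q\|^2\le2\|q\|_\infty\|q(\cdot-\theta)-q\|_1\le C\theta .
$$

Taylor's formula with integral remainder, applied in $L^2$, gives

$$
\Big\|p(\cdot-\theta)-\sum_{l=0}^m\frac{(-\theta)^l}{l!}p^{(l)}\Big\|^2\le C\theta^\nu. \tag{14}
$$

The remainder is supported in $[0,L+1]$.

Let the offsets lie in $[u,u+\ell)$. For $j\ge0$, let $V_j$ be the linear space generated by the functions

$$
p^{(l)}(t-n-u-\iota\ell2^{-j}),\qquad0\le l\le m,\quad0\le n<(M+1)N,\quad0\le\iota<2^j ,
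$$

with integer indices. These spaces are nested, and $\dim V_j\le d\,2^j$ with $d=2(m+1)MN$. Apply (14) to each pulse of $s_{k,i}$. At almost every time at most $L+1$ remainders overlap, so

$$
\operatorname{dist}(s_{k,i},V_j)^2\le C(\ell2^{-j})^\nu .
$$

Let $\mathbf R_0$ be the Gram matrix of the projections of the waveforms on $V_0$. For $j\ge1$, let $\mathbf R_j$ be that of their projections on $V_j\ominus V_{j-1}$. Then $\mathbf R=\sum_j\mathbf R_j$, and

$$
\operatorname{rank}\mathbf R_j\le d\,2^j,\qquad\operatorname{tr}\mathbf R_0\le2LK'M,\qquad\operatorname{tr}\mathbf R_j\le CK'M(\ell2^{-j})^\nu\quad(j\ge1).
$$

The function $\mathbf A\mapsto\ln\det(\mathbf I+\mathbf A)$ is subadditive on positive semidefinite matrices. It is at most $n\ln(1+\operatorname{tr}\mathbf A/n)$ when $\operatorname{rank}\mathbf A\le n$. With $X^{\nu+1}=C\lambda K'\ell^\nu/N$, we get

$$
\ln\det(\mathbf I+\lambda\mathbf R)\le d\ln\Big(1+\frac{C\lambda K'}N\Big)+d\sum_{j\ge1}2^j\ln\big(1+(X2^{-j})^{\nu+1}\big).
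$$

Finally, $t\ln(1+t^{-\nu-1})\le C\min\{\sqrt t,1/t\}$ for $t>0$. Taking $t=2^j/X$ shows that the last sum is at most $CX$. ∎

## Appendix C: Proof of Lemma 6

For $\alpha=(k,i)$, define the chip sequence $v_\alpha[n]=h_{n-iN-d_k,\,k}$, taken to be zero when the first index is outside $\{0,\dots,N-1\}$. Put

$$
X^{(l)}_{\alpha\alpha'}=\sum_nv_\alpha[n]\,v_{\alpha'}[n+l],\qquad\phi_\alpha(t)=x_\alpha\,q(t-u_k).
$$

Expanding both signals gives

$$
\langle f^q_{\mathbf x},f^q_{\mathbf x}(\cdot-\theta)\rangle=\sum_{|l|\le2L+1}\int\boldsymbol\phi(t)^T\mathbf X^{(l)}\boldsymbol\phi(t-l-\theta)\,dt. \tag{15}
$$

Other lags do not contribute, because $\boldsymbol\phi$ vanishes outside $[0,L+1]$. For the lags in (15), $\mathrm E\mathbf X^{(l)}$ is the identity if $l=0$ and is zero otherwise. Replacing each $\mathbf X^{(l)}$ by its mean turns (15) into $\|\mathbf x\|^2\langle q,q(\cdot-\theta)\rangle$.

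We have $\int\|\boldsymbol\phi(t)\|^2dt=\|\mathbf x\|^2\|q\|^2$, and each $\boldsymbol\phi(t)$ is supported on the users of one member of $\mathcal S$. By the Cauchy–Schwarz inequality, it suffices to prove the following for all $S,S'\in\mathcal S$: the restriction of $\mathbf X^{(l)}-\mathrm E\mathbf X^{(l)}$ to row users in $S$ and column users in $S'$ has norm at most $\delta/(4L+3)$.

This restriction is block Toeplitz in the symbol indices, and its blocks vanish for $|i-i'|>2$. Its norm is therefore at most the sum of the norms of five blocks.

Fix one block, and fix unit vectors $\mathbf e\in\mathbb R^S$ and $\mathbf e'\in\mathbb R^{S'}$. Before centering, the bilinear form of the block is $\langle A\mathbf g,A'\mathbf g\rangle$, where

$$
(A\mathbf g)[n]=\sum_{k\in S}e_k\,v_{k,0}[n],\qquad(A'\mathbf g)[n]=\sum_{k\in S'}e'_k\,v_{k,i'}[n+l].
$$

Both maps have norm at most $N^{-1/2}$ and rank at most $2N$. Hence $\Gamma=A^*A'$ has $\|\Gamma\|\le1/N$ and $\|\Gamma\|_F^2\le2/N$. By (2), the form differs from its mean by more than $\delta/(10(4L+3))$ with probability at most $2e^{-c\delta^2N}$.

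Each of the two unit spheres has a $1/4$-net of at most $9^s$ points. The norm of a matrix is at most twice the largest absolute value of its bilinear form on such nets. A union bound over the nets, the blocks, the lags and the pairs $S,S'$ completes the proof. ∎
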